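# Minimax Rates for Generalized Maximum Score Estimation with a Bounded Regressor Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Wen (2025) state the rate $n^{-s/(2s+1)}$ for their ReLU-based maximum score estimator when the regressor density is only bounded above and below, provided that the smoothness $s$ of the choice probability exceeds the number $d$ of regressors. We ask whether any restriction on the dimension is necessary, and determine the minimax exponent for all $s>1$ and $d\ge2$. In the binary choice model, the rate $n^{-s/(2s+1)}$ is attainable if and only if $d\le 2s+1$. For larger $d$, the minimax risk is $n^{-(d+s-1)/(3d)}\exp\{-\Theta(\sqrt{\log n})\}$, and the exponent decreases to Manski's $1/3$ as $d$ grows. Under multi-index single-crossing conditions with $J$ indexes, the same transition occurs at $J(d-1)=2s$, and the exponent beyond it is $(d+s-1)/(d(J+2))$. The estimator moves outcomes onto a candidate boundary, using a first stage that need not be consistent. The lower bound follows from convex duality and the three-lines theorem.

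## 1 Introduction

Maximum score (MS) estimation, due to Manski (1975, 1985), recovers a coefficient vector from the sign of a regression function. In the binary choice model
$$y_i=\mathbf 1\{X_i'\theta_0\ge\epsilon_i\},\qquad \operatorname{med}(\epsilon_i\mid X_i)=0,\qquad \theta_0\in\mathbb S^{d-1},\tag{1}$$
the function $h_0(x):=\mathbb E[y_i-\frac12\mid X_i=x]$ has the sign of $x'\theta_0$. The MS estimator converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). The smoothed estimator of Horowitz (1992) improves this to $n^{-s/(2s+1)}$ in every dimension. It uses $s$ derivatives of $h_0$ along the index, and also $s-1$ derivatives of the conditional density of the index.

Chen, Gao and Wen (2025, henceforth CGW) propose a ReLU-based estimator with a nonparametric first stage for $h_0$. Their Assumption 1 requires only that the regressor density be bounded above and below. Their Theorem 2 gives Horowitz's rate under a condition that Horowitz does not need, namely $s>d$. (Their kernel bias calculation does differentiate the density. We take the assumption as stated, and our proofs do not use their results.)

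Is a dimension restriction an artifact of the two-stage method, or is it unavoidable once the density is allowed to be rough? We show that a restriction is unavoidable, and that the sharp one is $d\le 2s+1$. The minimax exponent in model (1) is
$$\min\left\{\frac{s}{2s+1},\ \frac13+\frac{s-1}{3d}\right\}.$$
Smoothness of $h_0$ alone therefore always improves on the cube-root rate, by an amount that shrinks with the number of regressors.

We prove this in the multi-index single-crossing (MISC) framework of Gao and Li (2024) and CGW. For $x=(x_1,\dots,x_J)\in\mathbb R^{d\times J}$, combine the two inner ReLU terms of the CGW criterion into
$$m_\theta(x):=\min_{j}[x_j'\theta]_+-\min_{j}[-x_j'\theta]_+ .\tag{2}$$
The MISC condition is the inequality $m_{\theta_0}h_0\ge0$. We use $m_v$ as an instrument for detecting that a candidate $\theta$ is wrong in direction $v$.

Our results add to the literature on rates for MS-type estimators. Horowitz (1993) proves that $n^{-s/(2s+1)}$ is optimal under a smooth design, and Chen and Zhang (2015) develop a local polynomial alternative to Horowitz's estimator. Gao and Xu (2022) find phase transitions in $d$ for one particular two-stage estimator under a known design. Chen and Gao (2026) obtain the rate $n^{-s/(2s+k)}$ for integrals of a regression function over submanifolds of codimension $k$. Liu, Liu, Sasaki and Wan (2026) obtain the root-$n$ rate under further restrictions on the design and the model. To our knowledge, no earlier result shows that $d$ enters the minimax exponent for $\theta_0$.

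In method, the closest work concerns other parameters under rough random design. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) estimate a constant variance from close pairs of observations, corrected by a polynomial fitted at a coarser scale. Hou and Li (2026) treat conditional treatment effects. Our Step 1 adapts that correction to an observation paired with its own projection. Aronow and Lopatto prove a lower bound with a factor $e^{-C\sqrt{\log n}}$, which is absent from their upper bound. In our problem we obtain such a factor on both sides.

Several other ingredients are borrowed. Our Step 2 is a truncated Neumann series of the kind used in higher-order influence functions (Robins et al., 2008). Priors that couple the density with the regression function go back to Robins et al. (2009). Interpolation by products of linear factors, and the reweighting of priors in a Poisson experiment, appear in Aronow and Lopatto (2026). Duality between priors and polynomials is used by Lepski, Nemirovski and Spokoiny (1999), and the three-lines theorem is used in minimax theory by Polyanskiy, Suresh and Wu (2017).

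Section 2 states and explains the binary choice result. Section 3 gives the general theorem, the estimator and the lower bound. Section 4 concludes, and the appendix contains the proofs.

## 2 Special Case: Binary Choice Model

### 2.1 Setup and Main Result

Fix $d\ge2$, $s>1$, $M>1$ and $0<\kappa\le1/(16J)$, where $J=1$ in this section. Write $r:=\lceil s\rceil$. Norms of vectors and matrices are Euclidean. The support $\mathcal X$ is a fixed compact set with $B(0,3R_0)\subset\mathcal X\subset B(0,1)$ for some $R_0>0$, where $B(0,R)$ denotes a closed ball. Let $\lambda$ be the uniform distribution on $\mathcal X$.

A function on $B(0,1)$ belongs to $\mathcal H^s(M)$ if its partial derivatives of order at most $r-1$ are bounded by $M$, and those of order $r-1$ are $(s-r+1)$-Hölder with constant $M$.

The positive constants $c,C$ depend only on $(d,J,s,M,\kappa,\mathcal X)$ and may change from line to line. All statements are for sufficiently large $n$.

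**Assumption 1.** *The sample $(y_i,X_i)_{i=1}^n$ is i.i.d. from (1), and:*

*(a) $X_i$ has a density $p$ with respect to $\lambda$, with $1/M\le p\le M$;*

*(b) $h_0$ is the restriction to $\mathcal X$ of a function in $\mathcal H^s(M)$;*

*(c) $(x'\theta_0)h_0(x)\ge\kappa(x'\theta_0)^2$ for all $x\in\mathcal X$.*

Part (a) is the design condition of CGW. Part (c) plays the role of their lower bound on the conditional error density at zero. Define the minimax risk
$$\mathcal R_n:=\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta_0\|.$$
The supremum is over all distributions satisfying the assumption in force, and estimators may be randomized.

**Theorem 1 (Binary Choice).** *Under Assumption 1, $\mathcal R_n\asymp n^{-s/(2s+1)}$ if $d\le2s+1$. If $d>2s+1$, then*
$$n^{-\frac{d+s-1}{3d}}e^{-C\sqrt{\log n}}\le\mathcal R_n\le n^{-\frac{d+s-1}{3d}}e^{-c\sqrt{\log n}}.$$
*The lower bounds hold even among heteroskedastic logit models whose scale function is bounded above and away from zero.*

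For $s=2$, the rate $n^{-2/5}$ is thus available with up to five regressors. The exponent is $7/18$ with six regressors and $11/30$ with ten.

### 2.2 Outline of the Minimax Theory

This subsection is heuristic. Smoothed maximum score averages outcomes over a slab $|x'\theta|\le b$, with sampling error $(nb)^{-1/2}$. At $\theta_0$, the function $h_0$ is of order $b$ on the slab. A smooth density makes the contributions of the two sides cancel. A rough density need not, and balancing $b$ against $(nb)^{-1/2}$ returns the cube-root rate.

Smoothness of $h_0$ offers another way to remove the bias. Let $Z_i$ be the projection of $X_i$ on the hyperplane, and subtract an estimate of $h_0(X_i)-h_0(Z_i)$ from the outcome. A polynomial fitted on a cube of side $\ell\ge b$ leaves a bias of order $b\ell^{s-1}$. Its noise is multiplied by $b/\ell$, so a bounded number of observations per cube suffices. The total error is of order
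$$b\ell^{s-1}+(nb)^{-1/2},\qquad \ell\ge\max\{b,n^{-1/d}\}.$$
Minimizing over $b$ and $\ell$ gives the two exponents in Theorem 1.

When $d>2s+1$, the ratio $b/\ell$ is polynomially small. The first stage can then be made noisier still, in exchange for working on cubes that are usually empty. This produces the factor $e^{-c\sqrt{\log n}}$.

The lower bound reverses the argument. In a cube containing few observations, the effect of rotating $\theta_0$ can be imitated at those observations by a polynomial that vanishes on the boundary. The imitation fails only when observations are very close to the boundary. A rough density allows this sample-dependent imitation to be carried out by priors chosen before sampling.

## 3 General Framework: Multi-Index Single-Crossing Models

### 3.1 Setup and Main Result

Now let $\mathcal X\subset\mathbb R^{d\times J}$ and $D:=dJ$. The vector of the $J$ indexes is $x'\theta\in\mathbb R^J$.

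**Assumption 2.** *The sample $(Y_i,X_i)_{i=1}^n$ is i.i.d. with $|Y_i|\le1$. Parts (a) and (b) of Assumption 1 hold for $h_0(x):=\mathbb E[Y_i\mid X_i=x]$. For some $\theta_0\in\mathbb S^{d-1}$,*
$$m_{\theta_0}(x)h_0(x)\ge\kappa\, m_{\theta_0}(x)^2\qquad\text{for all }x\in\mathcal X.\tag{3}$$

Condition (3) is the strict MISC condition with a linear margin. It places no restriction on $h_0$ where the indexes have mixed signs.

**Theorem 2 (Minimax Rate under MISC).** *Under Assumption 2:*

*(a) if $J(d-1)\le2s$, then $\mathcal R_n\asymp n^{-s/(2s+J)}$;*

*(b) if $J(d-1)>2s$, then*
$$n^{-\rho}e^{-C\sqrt{\log n}}\le\mathcal R_n\le n^{-\rho}e^{-c\sqrt{\log n}},\qquad \rho:=\frac{d+s-1}{d(J+2)}.$$

The rate in (a) is the usual one for a set of codimension $J$, here $\{x:x'\theta_0=0\}$. The main content of the theorem is the threshold and part (b), where $\rho<s/(2s+J)$. For $J\ge2$, the theorem also shows that the rate $n^{-s/(2s+1)}$, which CGW state for all $J$ under high-level conditions, cannot hold uniformly under Assumption 2.

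### 3.2 A Rate-Optimal Estimator

Let $L:=\max\{n^{-1/D},n^{-1/(2s+J)}\}$. In case (a), set $K=0$ and $Q=1$. In case (b), set $K=\lceil a\sqrt{\log n}\rceil$ and $Q=\lceil e^{aK}\rceil$, for a small constant $a>0$. Define
$$\ell:=L/Q,\qquad \delta:=\big(\ell^{J(s-1)}/n\big)^{1/(J+2)},\qquad b:=\delta/\ell^{s-1}.\tag{4}$$
These choices satisfy
$$nb^J=\delta^{-2},\qquad (b/\ell)^{J+2}=(n\ell^{2s+J})^{-1}\le1.\tag{5}$$

**Step 0 (Splitting).** Draw $N\sim\text{Poisson}(n/2)$ and keep the first $\min(N,n)$ observations. Assign each, independently and uniformly, to one of three roles and to one of $\lceil nL^D\rceil$ batches. A *cell* is a cube in a grid of side $L$ that meets $B(0,R_0)$. A *unit* consists of a cell and a batch.

**Step 1 (Interpolation).** Fix a set of points in $(0,1)^D$ at which interpolation by polynomials of degree at most $r-1$ is uniquely solvable. Surround them by disjoint balls, so small that the interpolation matrix has a uniformly bounded inverse whenever one node is taken from each ball. Rescale these balls to each cell.

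A unit is *usable* if every ball contains one of its role-1 observations. In a usable unit, select one such observation from each ball at random and interpolate their outcomes.

**Step 2 (Refinement).** Divide the cell of a usable unit into $Q^D$ subcubes of side $\ell$. For a subcube $S$ with center $x_S$, let $\psi(x)$ list the monomials of degree at most $r-1$ in $(x-x_S)/\ell$. Write the interpolant as $\psi'\beta_0$.

If $K\ge1$, assign the role-2 observations in $S$ independently and uniformly to $K$ folds. With a small constant $\gamma>0$, compute
$$\beta_k:=\beta_{k-1}+\gamma KQ^D\sum_{i\in\text{fold }k}\psi(X_i)\{Y_i-\psi(X_i)'\beta_{k-1}\},\qquad k=1,\dots,K.\tag{6}$$
For $x\in S$, let $\hat\Delta(x,z):=\{\psi(x)-\psi(z)\}'\beta_K$, clipped to $[-1,1]$ if $K\ge1$.

**Step 3 (Projection).** For unit vectors $\theta,v$, write $Z_i:=X_i-\theta\theta'X_i$ and
$$\hat S(\theta,v):=\frac1{nb^J}\sum_i\mathbf 1\{\|X_i'\theta\|\le b\}\,m_v(Z_i)\,\{Y_i-\hat\Delta(X_i,Z_i)\}.$$
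The sum is over role-3 observations in usable units, each using the correction from its own unit.

**Step 4 (Minimization).** Let $\Theta_n$ be a maximal $\delta$-separated subset of $\mathbb S^{d-1}$. Let $\mathcal V$ be a finite net of $\mathbb S^{d-1}$ with a small fixed mesh. Set
$$\tilde\theta\in\arg\min_{\theta\in\Theta_n}\max_{v\in\mathcal V}\hat S(\theta,v).$$
Return $\hat\theta:=\tilde\theta$ if $\sum_{i=1}^nm_{\tilde\theta}(X_i)Y_i\ge0$, and $\hat\theta:=-\tilde\theta$ otherwise.

The constants $a$, $\gamma$ and the mesh of $\mathcal V$ depend only on the model constants. They are chosen in the proofs of the next three lemmas.

**Lemma 1.** *Each unit is usable with probability at least $c$. For $x$ in its cell and $\|z-x\|\le b$,*
$$|\hat\Delta(x,z)|\le C,\qquad \big|\mathbb E[\hat\Delta(x,z)\mid\text{usable}]-h_0(x)+h_0(z)\big|\le C\delta.$$

**Lemma 2.** *For each $\theta$ there is a nonrandom measure $\omega_\theta$ on $\{z:z'\theta=0,\ \|z\|\le2R_0\}$ with the following properties. Its mass is at most $C$. It dominates $c$ times the $(D-J)$-dimensional Lebesgue measure on the part where $\|z\|\le R_0/2$. For every unit vector $v$ and $0<t\le1$,*
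$$\mathbb P\Big(\Big|\hat S(\theta,v)-\int m_vh_0\,d\omega_\theta\Big|>C\delta+t\Big)\le3e^{-ct^2/\delta^2}.\tag{7}$$

**Lemma 3.** *Let $n^{-1/2}\le\delta\to0$, and apply Step 4 to any statistics with the properties in Lemma 2. Then $\mathbb E\|\hat\theta-\theta_0\|\le C\delta$.*

**Remark 1 (Known density).** The slower rate in Theorem 2(b) is caused by not knowing $p$. If $p$ is known, take $b=n^{-1/(2s+J)}$ and a bounded kernel $k$ on the unit ball of $\mathbb R^J$, with integral one and vanishing moments of orders $1,\dots,r-1$. By Taylor's theorem and Bernstein's inequality, the statistics
$$\frac1{nb^J}\sum_{i=1}^n\frac{k(X_i'\theta/b)}{p(X_i)}\mathbf 1\{\|Z_i\|\le R_0\}\,m_v(Z_i)Y_i$$
have the properties in Lemma 2 with $\delta=b^s$. Lemma 3 then gives the rate $n^{-s/(2s+J)}$ for every $d$.

### 3.3 The Lower Bound

In this subsection and its proofs, $\ell$, $\delta$ and $K$ are chosen anew. Fix a small constant $\eta>0$, and let $\ell\to0$ and $0<\delta\le\eta\ell^s$. For $0\le t\le\delta$, write
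$$\vartheta_t:=(\cos t,\sin t,0,\dots,0)',\qquad u_t(x):=x'\vartheta_t .$$
Let $c_*:=1/(8J)$, and let $\iota\in\mathbb R^J$ be the vector of ones.

Put $W:=[-1,1]^D$. Choose a smooth $\phi\ge0$, supported in the interior of $W$, whose integer translates sum to one. Let $\mathcal I$ be the set of $\xi\in\ell\mathbb Z^D$ for which the cube $\xi+\ell W$ meets the tube $\{\|x\|\le1,\ \|u_0(x)\|\le\ell\}$. Then $|\mathcal I|\le C\ell^{J-D}$, and $\|u_t\|\le C\ell$ on these cubes. The function $\Phi(x):=\sum_{\xi\in\mathcal I}\phi((x-\xi)/\ell)$ equals one on the tube.

Each cube carries an angle $t_\xi\in[0,\delta]$ and a pair $(q_\xi,g_\xi)$ from
$$\mathcal B:=\big\{(q,g):\ q:W\to\mathbb R\text{ measurable},\ \|q-1\|_\infty\le\eta,\ \ g\in C^r(W;\mathbb R^J),\ \|g\|_{C^r}\le\eta\big\}.$$
In the local coordinate $w=(x-\xi)/\ell$, define
$$H_{\xi,t,g}:=\phi(w)\,u_t(x)'\{c_*\iota+\ell^{s-1}g(w)\}.$$
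Extend $H_{\xi,t,g}$ by zero, and $q_\xi$ by one, outside the open cube. Set
$$h:=c_*(1-\Phi)\iota'u_0+\sum_{\xi\in\mathcal I}H_{\xi,t_\xi,g_\xi},\qquad p\propto\prod_{\xi\in\mathcal I}q_\xi .\tag{8}$$
Outcomes take the values $\pm\frac12$ and have conditional mean $h$.

**Lemma 4.** *If $\eta$ is small enough and all the angles equal $t$, then (8) satisfies Assumption 2 with $\theta_0=\vartheta_t$. Moreover, $|h-c_*\iota'u_t|\le C\ell^{s-1}\|u_t\|$ on $\mathcal X$.*

The main step concerns a single cube. Let $\nu$ be the uniform distribution on $W\times\{\pm\frac12\}$, and set
$$K:=\lceil\sqrt{2\log n}\rceil,\qquad \mu:=e^{-K}/8,\qquad f_{t,q,g}(w,y):=q(w)\{1+8yH_{\xi,t,g}(w)\}.$$
For a prior $\pi$ on $\mathcal B$, let $\mathsf P_{t,\pi}$ be the law of a Poisson process with intensity $\mu f_{t,q,g}\,\nu$, mixed over $(q,g)\sim\pi$. Write $\mathrm{Hel}^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$.

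**Lemma 5.** *If $\delta\ge1/n$, then for each $\xi\in\mathcal I$ there are finitely supported priors $\pi_0,\pi_\delta$ on $\mathcal B$ such that*
$$\mathrm{Hel}^2(\mathsf P_{0,\pi_0},\mathsf P_{\delta,\pi_\delta})\le C^K\delta^2(\delta/\ell^s)^J+3n^{-2}.$$

The factor $(\delta/\ell^s)^J$ corresponds to $(b/\ell)^J$ in (4), the fraction of a boundary cube that the estimator uses in Step 3.

**Remark 2 (Binary choice with awareness).** Example 1 of CGW has $J=2$ and
$$y_i=\mathbf 1\{X_{i1}'\theta_0\ge\epsilon_{i1}\}\,\mathbf 1\{X_{i2}'\theta_0\ge\epsilon_{i2}\},$$
with conditionally independent errors of conditional median zero. For $Y_i=y_i-\frac14$ and $\kappa\le1/64$, Theorem 2 remains true when this structure is added to Assumption 2.

To see this, add $\frac12$ to the outcome in (8) and multiply the result by an independent fair Bernoulli variable. This cannot increase total variation distances. The success probability becomes $P(x)=\frac14+\frac12h(x)\in[\frac18,\frac38]$. Factor it as $F_1F_2$, with $F_1=F_2=\sqrt P$ when the two indexes agree in sign. When they disagree, give the positive index the factor $4/5$ and the negative index the factor $5P/4$. Then $F_j-\frac12$ has the sign of $x_j'\theta_0$ almost everywhere, so each factor is generated by a heteroskedastic logistic error.

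## 4 Conclusion

When the regressor density is only bounded above and below, the number of regressors affects the minimax exponent exactly when $J(d-1)>2s$. In binary choice, this replaces the condition $d<s$ by the sharp condition $d\le2s+1$, and it gives the optimal exponent in all remaining dimensions.

We have not matched the constants multiplying $\sqrt{\log n}$. The estimator is designed to establish the rate, and it uses the model constants. Adaptive tuning and limit distributions are not addressed here.

## A Main Proofs

The event $N>n$ in Step 0 has probability at most $e^{-cn}$. Lemmas 1 and 2 refer to the version of Step 0 that always receives $N$ observations. Passing to this version changes the risk by at most $2e^{-cn}$. The observations in different roles, units and folds then form independent Poisson processes.

### A.1 Proof of Lemma 1

Since $\frac12\le nL^D/\lceil nL^D\rceil\le1$, the role-1 counts in the balls of a unit are independent Poisson variables with means in $[c,C]$. The unit is therefore usable with probability at least $c$. All expectations below are conditional on this event.

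Let $S$ be the subcube containing $x$. Let $\psi'\beta^*$ be the Taylor polynomial of $h_0$ of degree $r-1$ at $x_S$. At distance $t$ from $x_S$, the remainder is at most $Ct^s$ and its gradient is at most $Ct^{s-1}$. Interpolation is uniformly stable and reproduces polynomials, so
$$\|\beta_0\|\le C,\qquad\|\mathbb E\beta_0-\beta^*\|\le CL^s.$$

We claim that
$$\|\mathbb E\beta_K-\beta^*\|\le C\ell^s.\tag{9}$$
This is immediate if $K=0$. If $K\ge1$, there is one batch and $nQ^D=\ell^{-D}$. Put $\Sigma:=(6\ell^D)^{-1}\int_S\psi\psi'p\,d\lambda$. Its eigenvalues lie in $[c,C]$, so we can choose $\gamma$ such that the operator norm of $I-\gamma\Sigma$ is at most $e^{-c_0}$, for a constant $c_0>0$. Fold $k$ is independent of $\beta_{k-1}$, and (6) gives
$$\mathbb E\beta_k-\beta^*=(I-\gamma\Sigma)(\mathbb E\beta_{k-1}-\beta^*)+O(\ell^s).$$
Hence $\|\mathbb E\beta_K-\beta^*\|\le Ce^{-c_0K}Q^s\ell^s+C\ell^s$. Choosing $a\le c_0/s$ proves (9).

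Because $b\le\ell$, we have $\|\psi(x)-\psi(z)\|\le Cb/\ell$. By (9) and the gradient bound on the remainder, the unclipped correction $\Delta^\circ:=\{\psi(x)-\psi(z)\}'\beta_K$ has bias at most $Cb\ell^{s-1}=C\delta$. If $K=0$, it is also bounded, and the proof is complete.

For $K\ge1$, it remains to control the effect of clipping. The fold sizes $n_k$ in $S$ are independent Poisson variables with bounded means, and
$$1+\|\beta_k\|\le(1+CKQ^Dn_k)(1+\|\beta_{k-1}\|).$$
For each fixed integer $j\ge1$, it follows that
$$\mathbb E\|\beta_K\|^j\le(C_jKQ^D)^{jK}=n^{jDa^3+o(1)}.$$
By (5), $b/\ell=n^{-2c_1+o(1)}$, where $2c_1:=(D-2s-J)/(D(J+2))>0$. Choose $a$ so that also $Da^3<c_1$, and fix $j\ge1/c_1$. Then $\mathbb E|\Delta^\circ|^j\le1/n$. Clipping changes the mean by at most $\mathbb E|\Delta^\circ|^j\le\delta$. ∎

### A.2 Proof of Lemma 2

Let $\pi(x)$ be the probability that a given unit whose cell contains $x$ is usable. Set $\pi(x)=0$ outside the cells. Define $\omega_\theta$ as the image of
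$$(6b^J)^{-1}\mathbf 1\{\|x'\theta\|\le b\}\,\pi(x)p(x)\,\lambda(dx)$$
under $x\mapsto z=x-\theta\theta'x$. The map $x\mapsto(z,x'\theta)$ is a linear isometry, which gives the two stated properties of $\omega_\theta$. Role 3 is independent of the other roles, so Lemma 1 yields
$$\Big|\mathbb E\hat S(\theta,v)-\int m_vh_0\,d\omega_\theta\Big|\le C\delta.$$

Write $\delta^{-2}\hat S(\theta,v)=\sum_uT_u$, a sum of independent contributions from the units. We have $|T_u|\le CN_u$, where $N_u$ counts the role-3 observations of unit $u$ with $\|X_i'\theta\|\le b$. Each $N_u$ is Poisson with bounded mean, and $\sum_u\mathbb EN_u\le Cnb^J=C\delta^{-2}$. For $|\tau|\le1$,
$$\mathbb Ee^{\tau T_u}\le1+\tau\mathbb ET_u+\tau^2\mathbb E[T_u^2e^{|T_u|}]\le\exp(\tau\mathbb ET_u+C\tau^2\mathbb EN_u).$$
The Chernoff bound, with $\tau$ a small multiple of $\pm t$, gives (7). ∎

### A.3 Proof of Lemma 3

Let $\sigma(\theta):=\|\theta_0-(\theta'\theta_0)\theta\|$. Then
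$$\sigma(\theta)\le\min\{\|\theta-\theta_0\|,\|\theta+\theta_0\|\}\le\sqrt2\,\sigma(\theta).$$
Write $I(\theta,v):=\int m_vh_0\,d\omega_\theta$. On $\mathcal X$ we have $|m_v|\le1$ and $|m_v-m_{\bar v}|\le2\|v-\bar v\|$.

**Population bounds.** By (3) and continuity, $h_0$ vanishes at interior points of $\mathcal X$ where $x'\theta_0=0$. For $z$ in the support of $\omega_\theta$, the point $z-\theta_0\theta_0'z$ is of this kind and lies within $\sigma(\theta)$ of $z$. Hence $|h_0(z)|\le C\sigma(\theta)$, and
$$|I(\theta,v)|\le C\sigma(\theta),\qquad|I(\theta,v)-I(\theta,\bar v)|\le C\sigma(\theta)\|v-\bar v\|.\tag{10}$$

If $\sigma(\theta)>0$, let $v_\theta:=\{\theta_0-(\theta'\theta_0)\theta\}/\sigma(\theta)$. When $z'\theta=0$, we have $m_{\theta_0}(z)=\sigma(\theta)m_{v_\theta}(z)$. Condition (3) gives
$$I(\theta,v_\theta)\ge\kappa\sigma(\theta)\int m_{v_\theta}^2\,d\omega_\theta\ge c\sigma(\theta).$$
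For the last inequality, note that the Lebesgue integral of $m_v^2$ over $\{z'\theta=0,\ \|z\|\le R_0/2\}$ is positive. By rotation invariance, it is the same for all orthonormal pairs $(\theta,v)$. By (10), a sufficiently fine fixed net $\mathcal V$ therefore satisfies
$$\max_{v\in\mathcal V}I(\theta,v)\ge4c_2\sigma(\theta)\tag{11}$$
for a constant $c_2\in(0,1]$.

**Direction.** Choose $\theta^*\in\Theta_n$ within $\delta$ of $\theta_0$. Let $t$ exceed a large constant, with $t\delta<1$. By (7) and (10),
$$\max_{v\in\mathcal V}\hat S(\theta^*,v)\le2c_2t\delta$$
except with probability $Ce^{-ct^2}$. If $\sigma(\theta)>t\delta$, then (7) and (11) give
$$\max_{v\in\mathcal V}\hat S(\theta,v)\ge2c_2\sigma(\theta)>2c_2t\delta$$
except with probability $3e^{-c\sigma(\theta)^2/\delta^2}$.

For $k\ge1$, at most $Ck^{d-1}$ points of $\Theta_n$ have $\sigma(\theta)\le k\delta$. Summing over $\Theta_n$ yields
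$$\mathbb P\{\sigma(\tilde\theta)>t\delta\}\le Ce^{-ct^2}.$$
For $t\delta\ge1$ the event is empty. Thus $\mathbb E\sigma(\tilde\theta)\le C\delta$.

**Sign.** By (3), $\mathbb E[m_{\theta_0}(X_i)Y_i]\ge\kappa\mathbb Em_{\theta_0}(X_i)^2\ge c$. The function $\theta\mapsto\mathbb E[m_\theta(X_i)Y_i]$ is odd and Lipschitz. Apply Hoeffding's inequality at each of the at most $C\delta^{1-d}$ points of $\Theta_n$. Outside an event of probability $Ce^{-cn}$, Step 4 then selects the correct sign whenever $\sigma(\tilde\theta)$ is below a fixed constant. When $\sigma(\tilde\theta)$ exceeds that constant, $\|\hat\theta-\theta_0\|\le2\le C\sigma(\tilde\theta)$. Hence $\mathbb E\|\hat\theta-\theta_0\|\le C\delta$. ∎

### A.4 Proof of Lemma 4

Each point lies in at most $2^D$ open cubes. Choose $\eta$ so that
$$\{(1+\eta)/(1-\eta)\}^{2^D}\le\min\{M,3/2\}.$$
Then $1/M\le p\le M$, and every subproduct of the $q_\xi$ lies in $[2/3,3/2]$.

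When all the angles equal $t$,
$$h-c_*\iota'u_t=c_*(1-\Phi)\iota'(u_0-u_t)+\ell^{s-1}\sum_{\xi\in\mathcal I}\phi\Big(\frac{x-\xi}\ell\Big)u_t'g_\xi\Big(\frac{x-\xi}\ell\Big).\tag{12}$$
On $B(0,1)$, derivatives of order $k\le r$ of the right side are at most $C\eta\ell^{s-k}$, with $C$ independent of $\eta$. The increment of a derivative of order $r-1$ over a distance $\tau$ is thus at most
$$C\eta\min\{\ell^{s-r+1},\ell^{s-r}\tau\}\le C\eta\tau^{s-r+1}.$$
For small $\eta$, it follows that $h\in\mathcal H^s(M)$ and $|h|\le1/4$.

The first term on the right of (12) is at most $C\delta$. It vanishes unless $\|u_0\|>\ell$, in which case $\|u_t\|\ge\ell-\delta\ge\ell/2$. Both terms are therefore bounded by $C\ell^{s-1}\|u_t\|$.

Where $m_{\vartheta_t}\ne0$, all the indexes have the same sign, and $|\iota'u_t|\ge\|u_t\|\ge|m_{\vartheta_t}|$. Hence
$$m_{\vartheta_t}h\ge(c_*-C\ell^{s-1})m_{\vartheta_t}^2\ge\kappa m_{\vartheta_t}^2,$$
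because $\kappa\le c_*/2$ and $\ell\to0$. ∎

### A.5 Proof of Lemma 5

We drop the subscript $\xi$. Since $|H_{t,g}|\le C\ell$, we have $1/2\le f_{t,q,g}\le2$.

**Step 1: Reduction to moments.** Let $\Lambda:=\sum_{k\ge0}(\mu^k/k!)\nu^{\otimes k}$. A Poisson process with intensity $\mu f\nu$, with its points in random order, has density $e^{-\mu\int f\,d\nu}f^{\otimes k}$ with respect to $\Lambda$.

Given finitely supported priors $\pi_t^\circ$ for $t\in\{0,\delta\}$, define
$$d\pi_t\propto e^{\mu\int f_{t,q,g}\,d\nu}\,d\pi_t^\circ,\qquad\bar f_{t,k}:=\int f_{t,q,g}^{\otimes k}\,d\pi_t^\circ.$$
The density of $\mathsf P_{t,\pi_t}$ is $\bar f_{t,k}$ divided by a normalizing constant that is at least one. In any normed space, $\big\|x/\|x\|-z/\|z\|\big\|\le2\|x-z\|/\|x\|$. Apply this to the square roots of the unnormalized densities in $L^2(\Lambda)$. Since $\bar f_{t,k}\ge2^{-k}$, we obtain
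$$\mathrm{Hel}^2(\mathsf P_{0,\pi_0},\mathsf P_{\delta,\pi_\delta})\le\sum_{k\ge1}\frac{(2\mu)^k}{k!}\|\bar f_{0,k}-\bar f_{\delta,k}\|^2_{L^2(\nu^{\otimes k})}.$$
The terms with $k>K$ sum to at most $\sum_{k>K}(8\mu)^k/k!\le e^{-K^2}\le n^{-2}$.

Let $\mathbb H:=\bigoplus_{k=1}^KL^2(\nu^{\otimes k})$, with weight $(2\mu)^k$ on the $k$th inner product. Write $\mathbf f_t(q,g):=(f_{t,q,g}^{\otimes k})_{k=1}^K$. Let $\Delta$ be the distance in $\mathbb H$ between the convex hulls of $\mathbf f_0(\mathcal B)$ and $\mathbf f_\delta(\mathcal B)$. Choose $\pi_0^\circ,\pi_\delta^\circ$ to attain this distance within $1/n$. Then $\mathrm{Hel}^2\le2\Delta^2+3n^{-2}$, and it remains to prove
$$\Delta^2\le C^K\delta^2(\delta/\ell^s)^J.\tag{13}$$

**Step 2: Separation.** Suppose that $\Delta>0$. By the separation theorem in Hilbert space, there is a unit vector $A=(A_k)\in\mathbb H$ such that $F_t:=\langle A,\mathbf f_t\rangle$ satisfies
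$$\inf_{\mathcal B}F_\delta-\sup_{\mathcal B}F_0\ge\Delta.$$
Let $\Gamma:=\sup_{0\le t\le\delta}\sup_{\mathcal B}|\partial_tF_t|$, which is finite. Since $\inf F_\delta\le\inf F_0+\delta\Gamma$, we have $\Delta+\sup F_0-\inf F_0\le\delta\Gamma$. Consequently,
$$\Delta\le\delta\Gamma,\qquad \sup_{\mathcal B}F_t-\inf_{\mathcal B}F_t\le3\delta\Gamma\quad(0\le t\le\delta).\tag{14}$$
The remaining steps use the second inequality to bound $\Gamma$ itself.

**Step 3: Perturbations that preserve the boundary.** Fix $t$ and $(q,g)\in\mathcal B$. Put $U(w):=u_t(\xi+\ell w)/\ell$. This is an affine map with linear part $w\mapsto w'\vartheta_t$, and $\|U\|\le C$ on $W$. For complex functions $\tilde q,\varphi$ on $W$, define
$$G(\tilde q,\varphi):=\sum_{k=1}^K(2\mu)^k\int A_k\prod_{l=1}^k\tilde q(w_l)\sum_{i=1}^k8y_i\varphi(w_i)\prod_{l\ne i}\{1+8y_lH_{t,g}(w_l)\}\,d\nu^{\otimes k}.$$
The formula defining $F_t$ makes sense for complex arguments outside $\mathcal B$. Differentiating it gives
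$$\partial_tF_t(q,g)=G(q,\phi\chi),\qquad\partial_\tau F_t(\tilde q,g+\tau\tilde g)\big|_{\tau=0}=\ell^sG(\tilde q,\phi\,U'\tilde g),\tag{15}$$
where $\chi:=(\partial_tu_t)'(c_*\iota+\ell^{s-1}g)$ satisfies $\|\chi\|_{C^r(W)}\le C$.

We use Bernstein's growth lemma: a polynomial of degree at most $N$, bounded in modulus by one on $[-1,1]$, is bounded by $(1+2|z|)^N$ at every $z\in\mathbb C$. Let $v_1,v_2$ be real pairs in $L^\infty\times C^r$ with norms at most a constant $R$. The function
$$(z_1,z_2)\mapsto F_t\big((1,0)+z_1v_1+z_2v_2\big)-F_t(1,0)$$
is a polynomial of degree at most $2K$. By (14), it is bounded by $3\delta\Gamma$ for real $|z_1|,|z_2|\le\eta/(2R)$. Applying the growth lemma in each variable bounds its value at $(1,\sqrt{-1})$ by $3\delta\Gamma(1+4R/\eta)^{4K}$.

Thus $|F_t-F_t(1,0)|\le C^K\delta\Gamma$ on complex balls of fixed radius. Cauchy's estimate in $\tau$, together with (15), gives
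$$|G(\tilde q,\phi\,U'\tilde g)|\le C^K\delta\ell^{-s}\,\Gamma\,\|\tilde g\|_{C^r}\tag{16}$$
whenever $\|\tilde q\|_\infty$ is bounded by a fixed constant.

**Step 4: Imitating a rotation.** Let $V:=U/\|U\|^2$, which is defined almost everywhere. For $k\le K$ and almost all $w_1,\dots,w_k$, the polynomial
$$z\mapsto\prod_{l=1}^k\{1-z'V(w_l)\},\qquad z\in\mathbb C^J,$$
equals one at the origin and vanishes at each $z=U(w_i)$. Its coefficients are Fourier integrals over the torus $\mathbb T^J=\{|z_1|=\dots=|z_J|=1\}$, equipped with normalized Haar measure $dz$. For each $i\le k$, it follows that
$$1=-\sum_{1\le|\mathbf j|\le K}U(w_i)^{\mathbf j}\int_{\mathbb T^J}z^{-\mathbf j}\prod_{l=1}^k\{1-z'V(w_l)\}\,dz,\tag{17}$$
where $\mathbf j$ ranges over multi-indices.

Define $\Psi(\zeta):=G(q\|U\|^\zeta,\phi\chi)$. For $\operatorname{Re}\zeta=1$, insert (17) into the $i$th summand in the definition of $G$. This gives
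$$\Psi(\zeta)=-\sum_{1\le|\mathbf j|\le K}\int_{\mathbb T^J}z^{-\mathbf j}\,G\big(q\|U\|^\zeta(1-z'V),\ \phi\chi U^{\mathbf j}\big)\,dz.$$
The first argument of $G$ is bounded by $2(\|U\|+\sqrt J)\le C$. Since $|\mathbf j|\ge1$, we can write $\chi U^{\mathbf j}=U'\tilde g$ with $\|\tilde g\|_{C^r}\le C^K$. There are at most $(K+1)^J$ multi-indices. By (16),
$$|\Psi(\zeta)|\le C^K\delta\ell^{-s}\,\Gamma\qquad(\operatorname{Re}\zeta=1).\tag{18}$$

**Step 5: The three-lines theorem.** Set $\alpha:=\frac12(J-1/\log n)>0$. Under $\nu$, the vector $U\in\mathbb R^J$ has a bounded density and bounded support. Hence
$$\int\|U\|^{-2\alpha}\,d\nu\le\frac C{J-2\alpha}=C\log n.$$
Because $\mu\log n\to0$, the Cauchy–Schwarz inequality in $\mathbb H$ gives
$$|\Psi(\zeta)|^2\le C\sum_{k=1}^Kk^2(C\mu\log n)^k\le1\qquad(\operatorname{Re}\zeta=-\alpha).\tag{19}$$

On the strip $-\alpha\le\operatorname{Re}\zeta\le1$, the modulus of $\|U\|^\zeta$ is dominated by $\|U\|^{-\alpha}+\|U\|\in L^2(\nu)$. So $\Psi$ is bounded and continuous on the strip, and analytic inside it. For such a function, Hadamard's three-lines theorem states that the logarithm of the supremum of its modulus over a vertical line is convex in the abscissa. By (15), (18) and (19),
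$$|\partial_tF_t(q,g)|=|\Psi(0)|\le\big(C^K\delta\ell^{-s}\,\Gamma\big)^{\alpha/(1+\alpha)}.$$

Take the supremum over $(t,q,g)$ and solve for $\Gamma$. This gives $\Gamma\le(C^K\delta/\ell^s)^\alpha$. By (14),
$$\Delta^2\le\delta^2\big(C^K\delta/\ell^s\big)^{J-1/\log n}.$$
Finally, $\delta\ge1/n$ implies $(\ell^s/\delta)^{1/\log n}\le e$. This proves (13). ∎

### A.6 Proof of Theorem 2

**Upper bounds.** Lemmas 2 and 3 give $\mathcal R_n\le C\delta$, with $\delta$ as in (4). In case (a), $\ell=n^{-1/(2s+J)}$ and $\delta=n^{-s/(2s+J)}$. In case (b), $L=n^{-1/D}$ and
$$\delta=n^{-\rho}Q^{-J(s-1)/(J+2)}\le n^{-\rho}e^{-c\sqrt{\log n}}.$$

For the lower bounds we use Le Cam's inequality. Suppose that two mixtures of $n$-sample laws, with parameters $\vartheta_0$ and $\vartheta_\delta$ respectively, are within $1/2$ in total variation. Then every estimator has maximal risk at least $\|\vartheta_\delta-\vartheta_0\|/4\ge c\delta$.

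**Lower bound in case (a).** Take $q_\xi=1$, $g_\xi=0$, $\ell=n^{-1/(2s+J)}$ and $\delta=\eta_1\ell^s$, with $\eta_1\le\eta$. The two regression functions in (8), with all angles equal to $0$ or all equal to $\delta$, differ by $c_*\Phi\,\iota'(u_\delta-u_0)$. This is at most $C\delta$ and is supported on a set of measure at most $C\ell^J$. The Kullback–Leibler divergence between the sample laws is therefore at most $Cn\delta^2\ell^J=C\eta_1^2$. For small $\eta_1$, Lemma 4 and Pinsker's inequality give the result.

**Lower bound in case (b).** Take $K$ and $\mu$ as in Lemma 5, and choose $\ell$ so that
$$8n(2\ell)^D/\operatorname{vol}(\mathcal X)=\mu.$$
Then $\ell^{-D}\asymp ne^K$. Let $1/n\le\delta\le\eta\ell^s$, with the value fixed below.

Consider a Poisson experiment whose points have intensity $4n\prod_\xi q_\xi\,d\lambda$ and whose outcomes have conditional mean $h$ from (8). Under hypothesis $t\in\{0,\delta\}$, all the angles equal $t$, and the pairs $(q_\xi,g_\xi)$ are drawn independently from their priors $\pi_t$.

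Color the cubes by $\xi/\ell$ modulo 2. There are $2^D$ colors, and open cubes of the same color are disjoint. Pass from the first hypothesis to the second by switching the angles and priors of one color at a time. The intermediate laws serve only to bound distances and need not satisfy (3).

Consider one switch, and condition on the parameters of all the other colors. Let $\bar q\le2$ be the product of their density factors. Let $\bar h$ be $h$ minus the terms $H_\xi$ of the current color, so that $|\bar h|\le1/8+C\ell\le1/4$. The data inside a cube of the current color can be generated from the one-cube process of Lemma 5 in two steps:

1. Retain a point at $x$ with probability $\mathbf 1\{x\in\mathcal X\}\bar q(x)/2$. The retained points have intensity $4n\bar qq_\xi\,d\lambda$.
2. With probability $1/2$ keep its outcome, which has mean $2H_\xi$. Otherwise draw a new outcome in $\{\pm\frac12\}$ with mean $2\bar h$. The resulting mean is $H_\xi+\bar h=h$.

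This randomization is the same before and after the switch. The cubes of the current color are conditionally independent, and the law of the data outside them is unchanged. Total variation is bounded by Hellinger distance, and squared Hellinger distance is subadditive over products. Average over the conditioning parameters and add the $2^D$ switches. By Lemma 5, the squared total variation distance between the two hypotheses is at most
$$C\ell^{J-D}\big\{C^K\delta^{J+2}\ell^{-sJ}+3n^{-2}\big\}\le C_1^K\,\delta^{J+2}\ell^{-D-J(s-1)}+o(1),$$
for a constant $C_1\ge1$.

Now set
$$\delta^{J+2}:=(2C_1)^{-K}\ell^{D+J(s-1)}.$$
The total variation distance then tends to zero, and $\delta\ge n^{-\rho}e^{-C\sqrt{\log n}}$. This choice is admissible: $\rho<1/2$ gives $\delta\ge1/n$, and $(\delta/\ell^s)^{J+2}\le\ell^{D-J-2s}\to0$.

The total intensity is at least $2n$, so there are at least $n$ points with probability $1-O(e^{-cn})$, uniformly in the parameters. Given the parameters and the number of points, the points in random order are i.i.d. from (8). Keeping the first $n$ shows that the two mixtures of $n$-sample laws are also at total variation distance $o(1)$. By Lemma 4, both are supported on the model. Le Cam's inequality completes the proof. ∎

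### A.7 Proof of Theorem 1

With $J=1$ and $Y_i=y_i-\frac12$, Assumption 1 implies Assumption 2. This gives the upper bounds.

For the lower bounds, we use the heteroskedastic representation of the median model (see Khan, 2013). By Lemma 4, the functions $h$ in the two hypotheses satisfy $|h|\le1/4$ and $c_*/2\le h(x)/(x'\theta_0)\le2c_*$ whenever $x'\theta_0\ne0$. Define
$$\varsigma(x):=\frac{x'\theta_0}{\operatorname{logit}\{\frac12+h(x)\}},$$
with $\varsigma(x):=1$ when $x'\theta_0=0$. This function is bounded above and away from zero. Let $\epsilon_i$ be $\varsigma(X_i)$ times an independent standard logistic variable. Then model (1) holds with $h_0=h$. Every distribution in the two hypotheses of Section A.6 is therefore a heteroskedastic logit model satisfying Assumption 1. ∎
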